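\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\Sym}{\mathbb{S}^{n}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\title{CONDITIONING OF PARAMETERIZED COVARIANCE METRICS\\ FOR ARBITRARY HESSIANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local speed of gradient descent over covariance matrices is set by the condition number of the Riemannian Hessian, and hence by the metric. For the family of metrics defined by $X^pLX^q+X^qLX^p=U$, Li, Mishra, Jawanpuria and Mostajeran bounded this number from below for pure-power Hessians, and computed it when the Hessian also mixes no eigendirections. We remove both hypotheses. For every positive-definite Hessian we give a stronger floor in the exponent $r=p+q$. It is the exact optimum over all metrics that act with exponent $r$ on the eigenvalue directions. We then bound the condition number of every member $(p,q)$ from both sides, in closed form, using three Hessian entries and the best condition number $K$ in the family. Both bounds are attained, and neither involves the dimension. As a consequence, three Hessian-vector products select a member with condition number at most $K^2$. A deterministic rule needs order $n^2$ products to guarantee less. The selected member is exactly optimal for all sums of power congruences and all power trace objectives.
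\end{abstract}

\noindent\textbf{Index Terms:} Covariance matrices, Riemannian optimization, preconditioning, kernel metrics, condition number

\section{INTRODUCTION}

Covariance estimation, metric learning and tensor imaging \cite{pennec} all lead to minimization over the cone $\SPD$ of symmetric positive-definite (SPD) matrices. A gradient method on this cone needs a Riemannian metric, and the metric then serves as its preconditioner \cite{mishra}. Most of the usual choices are kernel metrics in the sense of Hiai and Petz \cite{hiai}. Han et al.\ \cite{han} compare the Bures--Wasserstein and affine-invariant metrics through the condition number of the Riemannian Hessian, and Zhou et al.\ \cite{zhou} extend the comparison to the Alpha-Procrustes metrics.

Our starting point is the work of Li et al.\ \cite{li}, who place the Euclidean, Bures--Wasserstein and affine-invariant metrics in one family with parameters $(p,q)$. They prove a conditioning floor in $r=p+q$ under a power law for the diagonal of the Hessian. Their attainment result and closed form also need a Hessian that is diagonal in the eigenbasis of the solution. These hypotheses are restrictive. The closed form does not cover their metric-learning or Gaussian-process objectives, or even the barrier $\tr X^{-1}$. For such problems they fit the parameters to the Hessian diagonal, with no bound on the resulting condition number.

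More is known about general matrix scaling. Normalizing the whole diagonal of a matrix is optimal up to a factor of the dimension \cite{sluis}. Jambulapati et al.\ \cite[Propositions 2 and 3]{jambulapati} show that it gives at most the square of the optimal condition number, and that the square can occur. Optimal structured preconditioners can be described through geodesic convexity \cite{dogan} or matrix inequalities in the full Hessian \cite{zli}. Elsner et al.\ \cite{elsner} minimize the condition number of a matrix with one free diagonal block by reduction to a single variable. Our floor solves a related problem, in which the free block belongs to the metric.

\textbf{Contributions.} We assume only that the Hessian is positive definite. Our two main results are an exact floor in $r$ (Proposition~\ref{prop:floor}) and a two-sided law in $(p,q)$ (Proposition~\ref{prop:law}), which is sharp for every value of its parameters. They contain the floor and the closed form of \cite{li}. From the law we derive a selection rule that reads three Hessian entries and has a better worst case than either fit of \cite{li}. Finally, we find the best member exactly for two classes of objectives.

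\section{THE METRIC FAMILY}
\label{sec:family}

\textbf{Frames.}
Let $X_\star=P\diag(d_1,\dots,d_n)P^\top$ be a critical point of $f$, with $P$ orthogonal, $d_1\le\dots\le d_n$ and $\kappa=d_n/d_1>1$. The $m=n(n+1)/2$ \emph{frames}
\[
E_{ii}=Pe_ie_i^\top P^\top,\qquad
E_{ij}=\tfrac1{\sqrt2}P(e_ie_j^\top+e_je_i^\top)P^\top\quad(i<j)
\]
form an orthonormal basis of the symmetric matrices $\Sym$ under $\ip UV=\tr(UV)$. The Euclidean Hessian $\B=\nabla^2f(X_\star)$ is positive definite throughout, and $b_{ij}=\ip{E_{ij}}{\B[E_{ij}]}$. Any pair $(X_\star,\B)$ arises from a quadratic $f$, so we give examples by naming the pair.

\textbf{Weights.}
A kernel metric with symmetric positive weight $\phi$ has the metric operator $\G[E_{ij}]=E_{ij}/\phi_{ij}$, where $\phi_{ij}=\phi(d_i,d_j)$. It has degree $r$ if $\phi(tx,ty)=t^r\phi(x,y)$. Up to a constant factor, which we drop, the \emph{member} $(p,q)$ of the family in \cite{li} has weight
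\begin{equation}
\phi_{p,q}(x,y)=(xy)^{r/2}\cosh\bigl(\tfrac a2\log(x/y)\bigr),\qquad r=p+q,\quad a=|p-q|.
\label{eq:weight}
\end{equation}
We call $r$ the exponent and $a$ the shape. A member with $a=0$ is \emph{diagonal}.

\textbf{Conditioning.}
The Riemannian Hessian at $X_\star$ is $\G^{-1}\B$ \cite[Proposition 1]{li}. Its extreme eigenvalues $\Lambda_{\min}(\phi)$ and $\Lambda_{\max}(\phi)$ are the extremes of the quotient $\ip U{\B[U]}/\ip U{\G[U]}$. Their ratio is written $\kappa_\phi$ in general, $\kappa_{p,q}$ for a member, and $\kappa_r$ for a diagonal member. Evaluating the quotient at a frame gives
\begin{equation}
\Lambda_{\min}(\phi)\le\lambda_{ij}\le\Lambda_{\max}(\phi),\qquad \lambda_{ij}=\phi_{ij}b_{ij}.
\label{eq:rayleigh}
\end{equation}
For two weights, let $\mu$ and $M$ be the least and greatest values of $\phi_{ij}/\psi_{ij}$, and put $\Delta(\phi,\psi)=M/\mu$. Comparing the two quotients gives, for $\Lambda=\Lambda_{\min}$ and for $\Lambda=\Lambda_{\max}$,
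\begin{equation}
\mu\Lambda(\psi)\le\Lambda(\phi)\le M\Lambda(\psi),\qquad\text{and so}\qquad
\kappa_\phi\le\kappa_\psi\,\Delta(\phi,\psi).
\label{eq:compare}
\end{equation}

\textbf{The known law.}
For any $\B$ and any member, define
\begin{equation}
r^\star=\frac{\log(b_{11}/b_{nn})}{\log\kappa},\qquad
\rho=\frac{b_{1n}}{\sqrt{b_{11}b_{nn}}},\qquad
s=r-r^\star,\qquad \sigma=\kappa^{|s|/2},\qquad c=\cosh(a\ell),
\label{eq:data}
\end{equation}
where $\ell=\frac12\log\kappa$. In the terms of \cite{li}, $\B$ has the \emph{diagonal pure power} if $b_{ii}\propto d_i^{-r^\star}$ and the \emph{full pure power} if $b_{ij}\propto(d_id_j)^{-r^\star/2}$. It is a \emph{Schur multiplier} if every frame is an eigenvector. Propositions 3 and 6 of \cite{li} state that
\begin{equation}
\kappa_\phi\ge\kappa^{|s|},\qquad\qquad \kappa_{p,q}=\max\{\sigma^2,\ \sigma c\}.
\label{eq:known}
\end{equation}
The inequality is for weights of degree $r$ under the diagonal pure power. The equality is for Schur multipliers with the full pure power.

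\section{THE EXACT FLOOR IN $r$}
\label{sec:floor}

The degree of a weight fixes the metric on the frames $E_{ii}$, which are the directions that move the eigenvalues of $X_\star$. We compute exactly what this constraint costs.

Let $\mathcal M_r$ be the set of self-adjoint positive-definite operators $\G$ on $\Sym$ with $\G[E_{ii}]=d_i^{-r}E_{ii}$ for all $i$. Up to scale, it contains every kernel metric of degree $r$. Define two $n\times n$ matrices by
\[
A_{ij}=(d_id_j)^{r/2}\ip{E_{ii}}{\B[E_{jj}]},\qquad
\widetilde A_{ij}=(d_id_j)^{-r/2}\ip{E_{ii}}{\B^{-1}[E_{jj}]}.
\]
We write $\cond$ for the ratio of the largest eigenvalue to the smallest.

\begin{proposition}[Exact floor]
\label{prop:floor}
For every $\B$ and every $r$, the equation
\begin{equation}
\Phi(r)^{1/2}+\Phi(r)^{-1/2}=\min_{t>0}\ \lambda_{\max}\bigl(tA+t^{-1}\widetilde A\bigr)
\label{eq:phi}
\end{equation}
defines a number $\Phi(r)\ge1$, and
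\[
\min_{\G\in\mathcal M_r}\cond(\G^{-1}\B)=\Phi(r).
\]
In particular, $\kappa_\phi\ge\Phi(r)$ for every weight of degree $r$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} This half is the argument behind the matrix Kantorovich inequality \cite{marshall}. Take $\G\in\mathcal M_r$ and put $\mathcal H=\G^{-1/2}\B\G^{-1/2}$. The compressions of $\mathcal H$ and $\mathcal H^{-1}$ to the span of the $E_{ii}$ are $A$ and $\widetilde A$. Both are positive definite, so the minimum in \eqref{eq:phi} exists. It is at least $2$, because $t\mathcal H+(t\mathcal H)^{-1}\succeq2I$.

Let $\alpha=\cond(\mathcal H)^{1/2}$, and choose $t$ so that the spectrum of $t\mathcal H$ lies in $[\alpha^{-1},\alpha]$. Then $t\mathcal H+(t\mathcal H)^{-1}\preceq(\alpha+\alpha^{-1})I$. Compressing this inequality gives $\Phi(r)\le\alpha^2$.

\emph{Attainment.} Now let $t$ minimize \eqref{eq:phi}, take any $\alpha>\Phi(r)^{1/2}$, and put $\omega=\alpha+\alpha^{-1}$. Use the basis made of the $d_i^{r/2}E_{ii}$ followed by the remaining frames. The quadratic forms of the operators in $\mathcal M_r$ have the matrices $I\oplus W$, with $W\succ0$ arbitrary. The form of $t\B$ has a matrix
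\[
H=\begin{pmatrix}S&Z\\Z^\top&D\end{pmatrix},\qquad S=tA,\qquad (S-ZD^{-1}Z^\top)^{-1}=t^{-1}\widetilde A,
\]
where the last identity computes the leading block of $H^{-1}$. By the choice of $\alpha$ we have $t^{-1}\widetilde A\prec\omega I-S$. Inverting both sides gives
\begin{equation}
Y:=S-(\omega I-S)^{-1}\succ ZD^{-1}Z^\top\succeq0.
\label{eq:Y}
\end{equation}
An eigenvalue $x<\omega$ of $S$ gives the eigenvalue $(\alpha-x)(x-\alpha^{-1})/(\omega-x)$ of $Y$. Hence $\alpha^{-1}I\prec S\prec\alpha I$. By Schur complements, the inequalities $\alpha^{-1}(I\oplus W)\preceq H\preceq\alpha(I\oplus W)$ hold exactly when $W_-\preceq W\preceq W_+$, where
\[
W_-=\alpha^{-1}\bigl(D+Z^\top(\alpha I-S)^{-1}Z\bigr),\qquad
W_+=\alpha\bigl(D-Z^\top(S-\alpha^{-1}I)^{-1}Z\bigr).
\]
The scalar identity
\[
\frac{\alpha^{-1}}{\alpha-x}+\frac{\alpha}{x-\alpha^{-1}}
=\frac{(\alpha-\alpha^{-1})(\omega-x)}{(\alpha-x)(x-\alpha^{-1})}
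\]
gives $W_+-W_-=(\alpha-\alpha^{-1})(D-Z^\top Y^{-1}Z)$. By \eqref{eq:Y}, the matrix $\bigl(\begin{smallmatrix}Y&Z\\Z^\top&D\end{smallmatrix}\bigr)$ is positive definite, and therefore so is $D-Z^\top Y^{-1}Z$. Thus $W=W_-\succ0$ is admissible.

The sets $\{\G\in\mathcal M_r:\alpha^{-1}t\B\preceq\G\preceq\alpha t\B\}$ are therefore nonempty. They are compact and decrease as $\alpha\downarrow\Phi(r)^{1/2}$. A point of their intersection has $\cond(\G^{-1}\B)\le\Phi(r)$.
\end{proof}

The minimizing operator need not be a kernel metric. The next two corollaries compare $\Phi$ with the known floor and show when members of \eqref{eq:weight} reach it. Put $\nu_i=b_{ii}\ip{E_{ii}}{\B^{-1}[E_{ii}]}$. By Cauchy--Schwarz, $\nu_i\ge1$, with equality exactly when $E_{ii}$ is an eigenvector of $\B$.

\begin{corollary}[The cost of mixing]
\label{cor:mixing}
For every $\B$,
\[
\Phi(r)\ge\max\{\nu_1\kappa^{s},\ \nu_n\kappa^{-s}\}\ge\kappa^{|s|}.
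\]
If $d_1$ and $d_n$ are simple eigenvalues, then $\kappa_{p,q}/\Phi(r)\to1$ as $|r|\to\infty$ at any fixed shape.
\end{corollary}

\begin{proof}
For $\G\in\mathcal M_r$ and $\mathcal H$ as above, $\cond(\mathcal H)\ge A_{nn}\widetilde A_{11}=\nu_1\kappa^s$. Likewise $\cond(\mathcal H)\ge A_{11}\widetilde A_{nn}=\nu_n\kappa^{-s}$. Minimizing over $\G$ gives the first claim.

For members of fixed shape, let $r\to\infty$. Then $\phi_{ij}/d_n^r\to0$ except at $E_{nn}$, and $d_1^r/\phi_{ij}\to0$ except at $E_{11}$. Hence $\lambda_{\max}(\mathcal H)\sim A_{nn}$ and $\lambda_{\max}(\mathcal H^{-1})\sim\widetilde A_{11}$, so that $\kappa_{p,q}\sim\nu_1\kappa^s\le\Phi(r)\le\kappa_{p,q}$. The case $r\to-\infty$ is symmetric.
\end{proof}

\begin{corollary}[Members on the floor]
\label{cor:attain}
Suppose that every $E_{ij}$ with $i<j$ is an eigenvector of $\B$. Then $\Phi(r)=\cond(A)$, and a member attains it if and only if $\lambda_{\min}(A)\le\lambda_{ij}\le\lambda_{\max}(A)$ for all $i<j$. The diagonal member attains it at every $r$ if
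\begin{equation}
\bigl|b_{ij}-\sqrt{b_{ii}b_{jj}}\bigr|\le\bigl|\ip{E_{ii}}{\B[E_{jj}]}\bigr|\qquad(i<j).
\label{eq:criterion}
\end{equation}
\end{corollary}

\begin{proof}
The span of the $E_{ii}$ is invariant under $\B$. So $\widetilde A=A^{-1}$, and \eqref{eq:phi} gives $\Phi(r)=\cond(A)$. For a member, $\mathcal H=A\oplus\diag(\lambda_{ij})_{i<j}$, which proves the equivalence.

For the diagonal member, multiply \eqref{eq:criterion} by $(d_id_j)^{r/2}$ to get $|\lambda_{ij}-g|\le|A_{ij}|$, where $g=\sqrt{A_{ii}A_{jj}}$. The principal submatrix of $A$ on $\{i,j\}$ has an eigenvalue at least $\frac12(A_{ii}+A_{jj})+|A_{ij}|\ge g+|A_{ij}|$. Its determinant is $g^2-A_{ij}^2$, so its other eigenvalue is at most $g-|A_{ij}|$. Both lie between the extreme eigenvalues of $A$, and hence so does $\lambda_{ij}$.
\end{proof}

The first hypothesis holds whenever $f$ is an orthogonally invariant function plus a linear one. Indeed, $\B$ then commutes with conjugation by each $P\diag(\pm1)P^\top$, and each $E_{ij}$ with $i<j$ spans a joint eigenspace of these maps.

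In the pure-power Schur regime both sides of \eqref{eq:criterion} vanish. For an example with mixing, take $f=\theta^{-1}(\det X)^{-\theta}+\tr(TX)$ with $\theta>0$ and $T\in\SPD$. Its Hessian is proportional to $U\mapsto X^{-1}UX^{-1}+\theta\tr(X^{-1}U)X^{-1}$, which has the diagonal pure power with $r^\star=2$ and meets \eqref{eq:criterion} with equality. At $r=2$ the floor in \eqref{eq:known} is $1$, whereas $\kappa_2=\Phi(2)=1+n\theta$.

\section{A TWO-SIDED LAW IN $p$ AND $q$}
\label{sec:law}

An upper bound requires comparing two arbitrary members. Give each frame the coordinates
\[
u_{ij}=\tfrac12\log\frac{d_id_j}{d_1d_n},\qquad \xi_{ij}=\tfrac12\Bigl|\log\frac{d_i}{d_j}\Bigr|.
\]
They lie in the triangle $\xi\ge0$, $|u|+\xi\le\ell$. Its vertices are the frames $E_{11}$, $E_{nn}$ and $E_{1n}$, which we call the \emph{corners}. The proof of \cite[Proposition 6]{li} uses convexity to locate the extremes of a member divided by a diagonal member. For two different nonzero shapes the logarithm of the ratio need not be convex, but a weaker property is enough.

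\begin{proposition}[Three corners]
\label{prop:corners}
Let $w$ be nonnegative and nondecreasing on $[0,\ell]$, and let $\tau$ be real. Then $\tau u+\xi w(\xi)$ attains both of its extremes over the triangle at corners. The same holds for the ratio of any two members $\phi$ and $\phi'$, and
\begin{equation}
\Delta(\phi,\phi')=\max\Bigl\{\kappa^{|r-r'|},\ \kappa^{|r-r'|/2}\,\frac{c}{c'},\ \kappa^{|r-r'|/2}\,\frac{c'}{c}\Bigr\}.
\label{eq:delta}
\end{equation}
\end{proposition}

\begin{proof}
The corner values are $\pm\tau\ell$ and $\ell w(\ell)$. On the triangle,
\[
-|\tau|\ell\ \le\ \tau u+\xi w(\xi)\ \le\ \Bigl(1-\frac\xi\ell\Bigr)|\tau|\ell+\frac\xi\ell\,\ell w(\ell),
\]
which proves the first claim. For two members we may assume $a\ge a'$. Up to an additive constant,
\[
\log(\phi/\phi')=(r-r')u+\xi\int_{a'}^{a}\tanh(t\xi)\,dt,
\]
and the integral is nonnegative and nondecreasing in $\xi$. The corner values of $\phi/\phi'$ are proportional to $\kappa^{\pm(r-r')/2}$ and $c/c'$, which gives \eqref{eq:delta}.
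\end{proof}

By \eqref{eq:data}, the corner values $\lambda_{11}$, $\lambda_{nn}$ and $\lambda_{1n}$ of a member are proportional to $\kappa^{-s/2}$, $\kappa^{s/2}$ and $\rho c$. The largest divided by the smallest is
\begin{equation}
F_{p,q}=\max\Bigl\{\sigma^2,\ \sigma\rho c,\ \frac{\sigma}{\rho c}\Bigr\}.
\label{eq:F}
\end{equation}
By \eqref{eq:rayleigh}, $\kappa_{p,q}\ge F_{p,q}$. Since $\kappa_{p,q}$ is continuous and $F_{p,q}\to\infty$ as $|p|+|q|\to\infty$, the optimum
\[
K=\min_{p,q}\kappa_{p,q}
\]
exists. It satisfies $K\ge\max\{1,\rho\}$.

\begin{proposition}[Conditioning for an arbitrary Hessian]
\label{prop:law}
Put $\zeta=\min\{\sqrt K,K/\rho\}$. For every $\B$ and every member,
\begin{equation}
\max\{K,F_{p,q}\}\ \le\ \kappa_{p,q}\ \le\ C_{p,q}\ \le\ K^2F_{p,q},
\label{eq:law}
\end{equation}
where
\begin{equation}
C_{p,q}=K\max\Bigl\{\zeta^2\sigma^2,\ \min\{\zeta,K\rho\}\,\sigma c,\ \frac{K\sigma}{\rho c}\Bigr\}.
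\label{eq:C}
\end{equation}
\end{proposition}

\begin{proof}
The lower bound was shown above. Let $\phi^\circ$ be an optimal member, with parameters $s^\circ$, $\sigma^\circ$ and $c^\circ$ as in \eqref{eq:data}. Its value of \eqref{eq:F} is at most $K$, so
\[
\sigma^\circ\le\sqrt K,\qquad \sigma^\circ c^\circ\le K/\rho,\qquad \sigma^\circ/c^\circ\le K\rho.
\]
Since $c^\circ\ge1$, it follows that $\sigma^\circ\le\zeta$ and $\sigma^\circ/c^\circ\le\min\{\zeta,K\rho\}$. Substitute these bounds and $\kappa^{|s-s^\circ|/2}\le\sigma\sigma^\circ$ into \eqref{eq:delta}. The result is $\Delta(\phi_{p,q},\phi^\circ)\le C_{p,q}/K$, and \eqref{eq:compare} gives $\kappa_{p,q}\le C_{p,q}$. Finally, each term of the maximum in \eqref{eq:C} is at most $K$ times the corresponding term in \eqref{eq:F}.
\end{proof}

When $K=1$, the law gives $\kappa_{p,q}=F_{p,q}$. The closed form in \eqref{eq:known} is the case $K=\rho=1$. If the full pure power is kept and arbitrary mixing is allowed, then $\rho=1$ and
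\begin{equation}
\max\{K,\ \sigma^2,\ \sigma c\}\ \le\ \kappa_{p,q}\ \le\ \max\{K^2\sigma^2,\ K^{3/2}\sigma c\}.
\label{eq:pure}
\end{equation}

\begin{proposition}[Both bounds are sharp]
\label{prop:sharp}
Fix $\kappa>1$, a real $r^\star$, $\rho>0$, $K\ge\max\{1,\rho\}$ and a member $(p,q)$. For $n=4$ there is a Hessian with these data and $\kappa_{p,q}=\max\{K,F_{p,q}\}$, and another with $\kappa_{p,q}=C_{p,q}$. If $\rho=1<K$, then Hessians with the full pure power and these data approach the upper bound in \eqref{eq:pure} as $n$ grows.
\end{proposition}

As in \cite[Proposition 3]{jambulapati}, the examples use blocks whose diagonals misrepresent their spectra. We need the following fact.
\begin{itemize}
\item[$(*)$] If $0<x<b<y$, then in every large size $k$ there is a symmetric matrix with constant diagonal $b$ and extreme eigenvalues $x$ and $y$.
\end{itemize}
To see this, take the other $k-2$ eigenvalues equal to $(kb-x-y)/(k-2)$, which tends to $b$. Every real symmetric matrix is orthogonally similar to one with constant diagonal \cite{horn}.

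\begin{proof}
Let $n=2N$ and $X_\star=I_N\oplus\kappa I_N$. The frames fall into three groups according to $(d_i,d_j)$. Each group contains one corner, and every weight is constant on each group. For $N=2$ the groups have sizes $3$, $3$ and $4$. Choose $b_{11}$, $b_{nn}$ and $b_{1n}$ to produce $r^\star$ and $\rho$.

\emph{Lower bound.} Pick a corner where $\lambda_{ij}$ is least for the given member. Let $\B$ be the Schur multiplier in which each frame copies the $b_{ij}$ of its corner, except that one other frame in the chosen group has $K$ times that value. Then $\kappa_{p,q}=\max\{K,F_{p,q}\}$, and every member has condition number at least $K$.

The member with $s=0$ and $c=\max\{1,1/\rho\}$ has corner values proportional to $1$, $1$ and $\max\{1,\rho\}$. The chosen corner carries the value $1$, because it is not $E_{1n}$ when $\rho>1$. This member therefore has condition number $K$, and $K$ is the optimum.

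\emph{Upper bound.} Take a member $\phi^\circ$ with $\sigma^\circ=\zeta$, with $ss^\circ\le0$, and with $c^\circ$ an endpoint of
\[
\bigl[\max\{1,\zeta/(K\rho)\},\ K/(\rho\zeta)\bigr].
\]
The interval is nonempty by the definition of $\zeta$, and \eqref{eq:F} is at most $K$ on it. The left endpoint gives $\sigma^\circ/c^\circ=\min\{\zeta,K\rho\}$, and the right gives $\sigma^\circ c^\circ=K/\rho$. By \eqref{eq:delta}, one of the two has $K\Delta(\phi_{p,q},\phi^\circ)=C_{p,q}$, and we choose that one.

The corner values $\phi^\circ_{ij}b_{ij}$ lie in some interval $[\mu,K\mu]$. Complete $\B$ to a Schur multiplier so that, in each group, the values $\phi^\circ_{ij}b_{ij}$ have minimum $\mu$ and maximum $K\mu$. Then
\begin{equation}
\kappa_\psi=K\Delta(\psi,\phi^\circ)\qquad\text{for every member }\psi.
\label{eq:cone}
\end{equation}
So the optimum is $K$, and $\kappa_{p,q}=C_{p,q}$.

\emph{Full pure power.} Let $\phi^\circ$ be diagonal, with $ss^\circ\le0$ and $\sigma^\circ=z<\sqrt K$. Scale the pure power so that $\phi^\circ_{ij}b_{ij}$ takes the values $z^{-1}$, $1$ and $z$ on the three groups. For large $N$, fact $(*)$ gives a block on each group with that diagonal and with extreme eigenvalues $K^{\pm1/2}$. Divide each block by the value of $\phi^\circ$ on its group, and let $\B$ be the direct sum. Then \eqref{eq:cone} holds, so $\kappa_{p,q}=K\max\{z^2\sigma^2,z\sigma c\}$. Let $z\uparrow\sqrt K$.
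\end{proof}

\section{SELECTION RULES WITH GUARANTEES}
\label{sec:rules}

\textbf{The corner rule.}
The quantity \eqref{eq:F} is least at the \emph{corner member} $\phi^\star$, given by
\begin{equation}
p,q=\frac{r^\star\pm a^\star}{2},\qquad
a^\star=\frac{2}{\log\kappa}\operatorname{arccosh}\max\{1,1/\rho\}.
\label{eq:rule}
\end{equation}
Computing it takes one Hessian-vector product at each corner and no knowledge of $K$.

\begin{proposition}[Three products]
\label{prop:rule}
For every $\B$ we have $\kappa_{\phi^\star}\le K^2$. Conversely, fix $K>1$, $n=2N\ge4$ and $X_\star=I_N\oplus\kappa I_N$, and consider any deterministic rule that returns a member.
\begin{enumerate}
\item[(i)] If the rule uses fewer than $n(n+2)/8$ adaptive Hessian-vector products, it returns $\kappa_{p,q}\ge K^2$ on some Hessian with optimum $K$.
\item[(ii)] Let $\varepsilon>0$ and let $n$ be large enough. If the rule reads only the $m$ numbers $b_{ij}$, it returns $\kappa_{p,q}\ge K^2-\varepsilon$ on some Hessian with optimum $K$.
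\end{enumerate}
\end{proposition}

\begin{proof}
If $\rho\le1$, the corner member has $F_{p,q}=1$, and \eqref{eq:law} applies. If $\rho>1$, it has $\sigma=c=1$, and each term of the maximum in \eqref{eq:C} is at most $K$.

(i) We use a resisting oracle \cite{nemirovski}. Answer every query as if $\B$ were the identity. The frames with $d_i=d_j=1$ span a space of dimension $n(n+2)/8$, so that space contains a unit $V_-$ orthogonal to all the queries. The frames with $d_i=d_j=\kappa$ give such a $V_+$.

Suppose the rule returns $r\ge0$. Let $\B$ multiply $V_\pm$ by $K^{\pm1}$ and fix their orthogonal complement. This is consistent with all the answers, and $\kappa_{p,q}\ge K^2\kappa^r\ge K^2$. The group of $V_+$ carries the eigenvalues $1$ and $K$, so no member has condition number below $K$. The diagonal member with $\kappa^r=1/K$ has its spectrum in $[1/K,1]$, so the optimum is $K$. If the rule returns $r<0$, exchange $V_+$ and $V_-$.

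(ii) Take the last construction in Proposition~\ref{prop:sharp} with each of the two signs of $s^\circ$. After rescaling, the two Hessians have the same $b_{ij}$. Any member has condition number at least $Kz^2$ on one of them, and $z$ can be taken close to $\sqrt K$.
\end{proof}

The squared guarantee has the same form as that of diagonal normalization, and the comparison with an optimal scaling is the one used in \cite[Proposition 2]{jambulapati}. That result reads all $m$ entries and compares with all diagonal scalings. Proposition~\ref{prop:corners} is what lets three entries suffice within the family \eqref{eq:weight}.

\textbf{Fits that read every frame.}
On the diagonal members, \cite{li} proposes the exponent $\check r$ that minimizes the range of $ru_{ij}+\log b_{ij}$ over all frames, and the exponent $\hat r$ that minimizes its variance. Both have a worse worst case than $r^\star$.

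\begin{proposition}[Worst case of the fits]
\label{prop:fits}
Let $K_0=\min_r\kappa_r$. For every $\B$,
\[
\kappa_{r^\star}\le K_0^2,\qquad \kappa_{\check r}\le K_0^3,\qquad \kappa_{\hat r}\le K_0^{1+\sqrt n}.
\]
The exponent $3$ cannot be lowered uniformly in $n$. For every even $n>8$ there is a Schur multiplier with $K_0>1$ and $\kappa_{\hat r}\ge K_0^{\sqrt{n/8}-1}$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $r^\circ$ attain $K_0$, and put $k=\log K_0$. By \eqref{eq:compare}, $\kappa_r\le K_0\kappa^{|r-r^\circ|}$. Let $R(r)$ be the range minimized by $\check r$. The frames $E_{11}$ and $E_{nn}$ give $R(r)\ge|r-r^\star|\log\kappa$, and \eqref{eq:rayleigh} gives $R(\check r)\le R(r^\circ)\le k$. So $r^\circ$ and $\check r$ both lie within $k/\log\kappa$ of $r^\star$. This proves the first two bounds.

Let $x_i$ be $\log d_i$ minus its mean over $i$, and put $y_{ij}=(x_i+x_j)/2$. With sums over $i\le j$,
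\[
\sum y_{ij}=0,\qquad \sum y_{ij}^2=\frac{n+2}{4}\sum_i x_i^2\ge\frac{n+2}{8}\log^2\kappa.
\]
Put $v_{ij}=r^\circ u_{ij}+\log b_{ij}$, shifted by a constant so that $|v_{ij}|\le k/2$. Least squares gives $\hat r-r^\circ=-\sum y_{ij}v_{ij}/\sum y_{ij}^2$. By Cauchy--Schwarz,
\[
|\hat r-r^\circ|\le\frac k2\Bigl(\frac{m}{\sum y_{ij}^2}\Bigr)^{1/2}\le\frac{k\sqrt n}{\log\kappa},
\]
which proves the third bound.

\emph{Examples.} Both examples have $d_i=e^{x_i}$, $\kappa=e^2$ and $\log b_{ij}=-\eta\operatorname{sign}(y_{ij})$.

For $\check r$, take $0<\eta<1$ and $0<\delta<\frac13$. Let the $x_i$ equal $\pm1$, each $N$ times, and $\pm\delta$, each once. On the two groups with $y_{ij}=\pm1$, use $(*)$ to give $\B$ the extreme eigenvalues $e^{-1}$ and $e$. Let all other frames be eigenvectors. Then $\kappa_r\ge e^{2+2|r|}$, with equality at $r=0$, so $K_0=e^2$. The range is $R(r)=2\max\{|r-\eta|,|r\delta-\eta|\}$, whose only minimizer is $\check r=2\eta/(1+\delta)$. As $\eta\to1$ and $\delta\to0$, the lower bound on $\kappa_{\check r}$ tends to $e^6=K_0^3$.

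For $\hat r$, take the Schur multiplier with $\eta=1$. Let the $x_i$ equal $\pm1$, each once, and $\pm\delta$, each $(n-2)/2$ times, where $\delta=\sqrt{2/(n-2)}$. Then $\sum y_{ij}^2=n+2$. The $n(n+2)/4$ frames with $x_ix_j>0$ have $|y_{ij}|\ge\delta$, so
\[
\hat r=\frac{\sum|y_{ij}|}{\sum y_{ij}^2}\ge\frac{n\delta}{4}\ge\sqrt{n/8}.
\]
Here $r^\star=1$, so $\kappa_{\hat r}\ge e^{2(\hat r-1)}$. The exponent $r=0$ shows that $K_0\le e^2$, and $K_0>1$ because $\log b_{ij}$ is not affine in $y_{ij}$.
\end{proof}

The exponent $r^\star$ is the two-frame estimate of \cite[Proposition 7]{li}, where it serves as a cheap approximation to the full fits. Proposition~\ref{prop:fits} is consistent with the observation in \cite[Fig.~2]{li} that further frames did not improve those fits.

\section{OBJECTIVES WITH AN EXACT OPTIMUM}
\label{sec:exact}

The corner member often does better than $K^2$. Its own spectrum bounds $K$ from below, and this bound can certify that it is optimal.

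\begin{proposition}[Optimality certificate]
\label{prop:certificate}
Suppose $\rho\le1$, and scale $\B$ so that the three equal corner values of $\phi^\star_{ij}b_{ij}$ are $1$. Then
\[
K\ge\max\{\Lambda_{\max}(\phi^\star),\ 1/\Lambda_{\min}(\phi^\star)\}.
\]
In particular, $\kappa_{\phi^\star}=K$ if either extreme eigenvalue equals $1$.
\end{proposition}

\begin{proof}
For a member $\phi$, let $\mu$ and $M$ be the extremes of $\phi_{ij}/\phi^\star_{ij}$. By Proposition~\ref{prop:corners} they occur at corners, where this ratio equals $\phi_{ij}b_{ij}$. So \eqref{eq:rayleigh} gives $\Lambda_{\min}(\phi)\le\mu$ and $\Lambda_{\max}(\phi)\ge M$. By \eqref{eq:compare}, $\Lambda_{\max}(\phi)\ge\mu\Lambda_{\max}(\phi^\star)$ and $\Lambda_{\min}(\phi)\le M\Lambda_{\min}(\phi^\star)$. The two inequalities with $\mu$ give $\kappa_\phi\ge\Lambda_{\max}(\phi^\star)$, and the two with $M$ give $\kappa_\phi\ge1/\Lambda_{\min}(\phi^\star)$.
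\end{proof}

\textbf{Sums of different degrees.}
The Hessian of $\frac12\|X-T\|_{\mathrm F}^2-\log\det X$ is a sum of two power congruences. For sums of this kind, \cite{li} estimates the exponent by a fit. The best member is in fact explicit.

\begin{corollary}[Mixed degree]
\label{cor:mixed}
Let $\B[U]=\sum_k\theta_kX_\star^{-r_k/2}UX_\star^{-r_k/2}$ be a finite sum with $\theta_k>0$ and real $r_k$. Then the corner member minimizes $\kappa_{p,q}$ over all $(p,q)$.
\end{corollary}

\begin{proof}
This $\B$ is a Schur multiplier with $b_{ij}=\sum_k\theta_k(d_id_j)^{-r_k/2}$, and Cauchy--Schwarz gives $\rho\le1$. The product $\phi^\star_{ij}b_{ij}$ is a positive combination of the functions $e^{(r^\star-r_k)u\pm a^\star\xi}$. It is therefore convex on the triangle and largest at a corner. Proposition~\ref{prop:certificate} applies with $\Lambda_{\max}(\phi^\star)=1$.
\end{proof}

\textbf{Power traces.}
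Let $f(X)=\tr h(X)+\tr(TX)$, where $h''(x)=x^{\gamma-2}$ and $T\in\Sym$. This class includes least squares ($\gamma=2$), the negative von Neumann entropy ($\gamma=1$), the log-determinant ($\gamma=0$) and the two barriers of \cite{li} ($\gamma=-1,-2$). By the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia}, $\B$ is the Schur multiplier whose entries are the divided differences of $h'$. With $\beta=|\gamma-1|$,
\begin{equation}
b_{ij}=(d_id_j)^{(\gamma-2)/2}\rho_\beta(\xi_{ij}),\qquad
\rho_\beta(\xi)=\frac{\sinh(\beta\xi)}{\beta\sinh\xi},
\label{eq:trace}
\end{equation}
where limits are taken at $\beta=0$ and $\xi=0$. Thus $r^\star=2-\gamma$ and $\rho=\rho_\beta(\ell)$. The diagonal pure power always holds. The full pure power holds only for $\gamma=0$ and $\gamma=2$.

\begin{proposition}[The best member for a power trace]
\label{prop:trace}
For every real $\gamma$, the corner member minimizes $\kappa_{p,q}$. Moreover, the following hold.
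\begin{enumerate}
\item[(i)] If $\beta\ge1$, then $\kappa_{p,q}=\max\{\sigma^2,\sigma\rho c\}$ for every member, and $K=\rho$.
\item[(ii)] If $0<\beta<1$, then $K\le\max\{2\beta,1/(2\beta)\}$, while every diagonal member has $\kappa_r\ge\beta\kappa^{(1-\beta)/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $J(z)=\coth z-1/z$ vanishes at $0$ and is increasing, since $J'(z)=z^{-2}-\sinh^{-2}z>0$. Differentiating in $\beta$ gives $\log\rho_\beta(\xi)=\xi\int_1^\beta J(t\xi)\,dt$. In particular, $\rho\ge1$ exactly when $\beta\ge1$.

\emph{The case $\beta\ge1$.} Up to a constant, $\log\lambda_{ij}$ is the value at the frame of
\[
su+\xi\Bigl(\int_0^a\tanh(t\xi)\,dt+\int_1^\beta J(t\xi)\,dt\Bigr).
\]
By Proposition~\ref{prop:corners}, its extremes are at corners. Hence $\kappa_{p,q}=F_{p,q}=\max\{\sigma^2,\sigma\rho c\}$. This is least at $\sigma=c=1$, which is the corner member.

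\emph{The case $0\le\beta<1$.} Here $\phi^\star_{ij}b_{ij}=1+\Theta(\xi_{ij})/\sinh\xi_{ij}$, where
\[
\Theta(\xi)=\cosh(a^\star\xi)\,\frac{\sinh(\beta\xi)}{\beta}-\sinh\xi.
\]
A nonzero function $\sum_kP_k(\xi)e^{\tau_k\xi}$, with real polynomials $P_k$ and distinct real $\tau_k$, has fewer than $\sum_k(1+\deg P_k)$ real zeros counted with multiplicity \cite[Part V, Problem 75]{polya}. For $\Theta$ this sum is at most six, including at $\beta=0$. Now $\Theta$ is odd and $\Theta'(0)=0$, so it has a zero of order at least three at $0$. By \eqref{eq:rule} it also vanishes at $\pm\ell$. Hence $\Theta$ is identically zero or has no zero in $(0,\ell)$. All the values $\phi^\star_{ij}b_{ij}$ therefore lie on one side of $1$, and Proposition~\ref{prop:certificate} gives optimality.

For the bounds in (ii), the member with $r=r^\star$ and $a=1-\beta$ has
\[
\lambda_{ij}=\frac1{2\beta}\Bigl(1+\frac{\sinh((2\beta-1)\xi_{ij})}{\sinh\xi_{ij}}\Bigr).
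\]
Since $|2\beta-1|<1$, the inner quotient lies between $0$ and $2\beta-1$. So $\lambda_{ij}$ lies between $1/(2\beta)$ and $1$, which bounds $K$. For a diagonal member, \eqref{eq:F} gives $\kappa_r\ge1/\rho=\beta\sinh\ell/\sinh(\beta\ell)\ge\beta e^{(1-\beta)\ell}$.
\end{proof}

For the barriers $\tr X^{-1}$ and $\frac12\tr X^{-2}$ with a linear term, part (i) gives
\[
K=\tfrac12\bigl(\kappa^{1/2}+\kappa^{-1/2}\bigr)\qquad\text{and}\qquad K=\tfrac13\bigl(\kappa+1+\kappa^{-1}\bigr),
\]
respectively. At $\kappa=10^4$ these are about $50$ and $3334$, although the floor in \eqref{eq:known} equals $1$ at $r^\star$. In part (ii), the right shape keeps the conditioning bounded in $\kappa$, which no diagonal member does. The gain from tuning the shape, seen numerically in \cite{li}, can therefore be arbitrarily large.

\section{CONCLUSION}

The conditioning of the $(p,q)$ family can be described without a power law or a Schur structure. The exponent imposes the floor $\Phi(r)$, which is exact over $\mathcal M_r$. Three Hessian entries and the optimum $K$ confine the condition number of every member to an interval whose endpoints are both attained. The same entries select a member with condition number at most $K^2$, and an optimal one for sums of power congruences and for power traces. All of these statements concern the Hessian at the solution, and the lower bounds on selection cover deterministic rules. Global rates and randomized rules are not treated here.

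\end{document}
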